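# Derivative Free Optimization with Momentum and Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on $\mathbb R^d$ with coordinate-wise smoothness constants $L_1\ge\dots\ge L_d$, accessible only through comparisons of its values. We introduce `CMTP`, a three-point method whose momentum is steered by soft cutting planes. For $\mu$-strongly convex $f$ it needs $\widetilde O(\sum_i\min\{i,\sqrt{L_i/\mu}\})$ comparisons. The corresponding factor is $\sum_iL_i/\mu$ for the momentum three-point method of Gorbunov et al., $\sum_i\sqrt{L_i/\mu}$ for accelerated coordinate descent, and $d^2$ for cutting planes. For convex $f$ with a minimizer within distance $R$, it reaches accuracy $\varepsilon$ after $\widetilde O(1+\sum_i\min\{i,a_i,a_i^2\})$ comparisons, where $a_i=R\sqrt{L_i/\varepsilon}$. For every sequence $(L_i)$, both bounds are optimal up to logarithms, even among randomized methods that see exact values. If $L_i=Li^{-2\beta}$ with $\beta>1$, the complexity in high dimension is $\Theta((LR^2/\varepsilon)^{1/(1+\beta)})$, which is below the accelerated order $\varepsilon^{-1/2}$.

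## 1 Introduction

This paper studies the number of queries needed to solve
$$\min_{x\in\mathbb R^d}f(x),\tag{1}$$
where $f$ is convex and smooth, has a minimizer $x^*$, and its derivatives are unavailable. We write $L$ for the global smoothness constant, $L_1\ge\dots\ge L_d$ for the coordinate-wise ones, and $\mu$ for the strong convexity constant when there is one. Given $R\ge\|x^0-x^*\|$ and an accuracy $\varepsilon$, put
$$a_i=R\sqrt{L_i/\varepsilon},\qquad \kappa_i=L_i/\mu .$$

**DFO.** Many derivative-free optimization (DFO) methods estimate derivatives by finite differences (Nesterov & Spokoiny, 2017). Direct search instead compares trial points. The Stochastic Three Points method `STP` (Bergou et al., 2020) keeps the best of $x$ and $x\pm\gamma s$ for a random direction $s$.

**Momentum.** Gorbunov et al. (2020) added heavy ball momentum to `STP`. With Gaussian directions, their method `SMTP` has complexity of order $d/\varepsilon$ on convex problems and $(dL/\mu)\ln(1/\varepsilon)$ on strongly convex ones. Acceleration from comparisons was later obtained with inner searches by Lobanov et al. (2024) and Richtárik & Mahran (2026). The method `FOCUS` of Lobanov (2026) needs no inner search and uses $O(d\sqrt{LR^2/\varepsilon})$ and $O(d\sqrt{L/\mu}\ln(1/\varepsilon))$ comparisons, respectively. Dorn et al. (2026) proved the lower bound $\Omega(d\min\{d,\sqrt{LR^2/\varepsilon}\})$ for exact values.

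**Importance Sampling.** Unequal constants $L_i$ allow better bounds. Building on Bibi et al. (2019), the method `SMTP_IS` of Gorbunov et al. replaces $dL/\mu$ by $\sum_i\kappa_i$. Accelerated coordinate descent attains $\sum_i\sqrt{\kappa_i}$, and $\sum_ia_i$ in the convex case, using partial derivatives (Allen-Zhu et al., 2016; Nesterov & Stich, 2017). Yue et al. (2023) give related zeroth-order bounds in terms of Hessian eigenvalues. All of these grow polynomially with the largest constant.

**Cutting Planes.** Cutting-plane methods use $\widetilde O(d^2)$ comparisons and depend only logarithmically on smoothness (Zhang & Li, 2024; Richtárik & Mahran, 2026). When only $n$ coordinates are ill-conditioned, one can run cutting planes over these and an accelerated method over the rest (Gladin et al., 2021a,b; see Fomin & Gasnikov, 2026, for saddle points). Such nesting multiplies the cost of the inner problem by $n$.

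**Contributions.**

- **The two costs add.** For every $n$, `CMTP` pays $\widetilde O(n^2)$ for the first $n$ coordinates plus the accelerated cost of the others (Theorems 3.1 and 3.2). The case $n=0$ matches the orders of `FOCUS` and of accelerated coordinate descent, with no extra logarithm. It also implies the convex and strongly convex complexity orders of `SMTP`, for every admissible sampling distribution, and those of `SMTP_IS` (Appendix E).
- **Polynomial gains.** Suppose $\sqrt d$ coordinates have $\kappa_i=d^3$ and the rest have $\kappa_i=O(1)$. Accelerated coordinate descent and cutting planes each cost $\widetilde O(d^2)$, nesting costs $\widetilde O(d^{3/2})$, and `CMTP` costs $\widetilde O(d)$. For $L_i=Li^{-4}$, the dimension-free complexity drops from $\varepsilon^{-1/2}$ to $\varepsilon^{-1/3}$.
- **Optimality for every profile.** The bounds are tight up to logarithms for all $(L_i)$, and up to constants for the power laws above (Section 4). This follows from the theorem of Dorn et al. and a short separate argument for small $a_i$.

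| Method | Convex | Strongly convex |
|---|---|---|
| `SMTP`, Gaussian directions | $dLR_{0,2}^2/\varepsilon$ | $dL/\mu$ |
| `SMTP_IS` | $dR_{0,\infty}^2\sum_iL_i/\varepsilon$ | $\sum_i\kappa_i$ |
| `FOCUS` | $d\sqrt{LR^2/\varepsilon}$ | $d\sqrt{L/\mu}$ |
| Accelerated coordinate descent | $\sum_ia_i$ | $\sum_i\sqrt{\kappa_i}$ |
| Cutting planes | $\widetilde O(d^2)$ | $\widetilde O(d^2)$ |
| **`CMTP`, any $n$** | $1+n^2\ell^3+\sum_{i>n}\min\{a_i,a_i^2\}$ | $n^2\ln^2(e\kappa_1)+\sum_{i>n}\sqrt{\kappa_i}$ |
| **Lower bound, up to logarithms** | $\sum_i\min\{i,a_i,a_i^2\}$ | $\sum_i\min\{i,\sqrt{\kappa_i}\}$ |

*Table 1. Query complexities up to constants. Here $\ell=\ln(e+\sum_ia_i^2)$, and $R_{0,p}$ is the $\ell_p$-radius of the initial level set around $x^*$. Upper bounds in the last column omit the logarithm of the relative accuracy.*

## 2 Notation and Definitions

The norm $\|\cdot\|$ is Euclidean, $B(x,R)$ is the closed ball, $e_i$ is the $i$-th basis vector, and $[t]_+=\max\{t,0\}$. Relative entropy is denoted by $\mathrm{KL}$. A *comparison* of $x$ and $y$ reveals whether $f(x)\ge f(y)$. Only queries are counted, and all other computation is exact and free. Constants in $O(\cdot)$ are absolute unless a subscript shows otherwise.

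**Assumption 2.1 (Convexity and coordinate-wise smoothness).** The function $f$ is convex and differentiable, has a minimizer $x^*$, and for known $L_1\ge\dots\ge L_d>0$ satisfies
$$f(x+te_i)\le f(x)+t\nabla_if(x)+\tfrac{L_i}2t^2\qquad\text{for all }x,t,i.\tag{2}$$

An $L$-smooth function satisfies (2) with $L_i=L$. We put $\bar L=\sum_iL_i$. For a nonincreasing positive vector $a$, define
$$T(a)=\min\Big\{t\in\{1,2,\dots\}:\sum_{i:\,a_i>t}\ln\frac{ea_i}t\le t\Big\},\qquad \mathcal C(a)=T(a)^2+\sum_i\min\{a_i^2,a_i,T(a)\}.\tag{3}$$

## 3 Cutting Momentum Three Points (`CMTP`)

One run of the method takes a start $x^0$, a center $c$, a radius $R$ and an accuracy $\varepsilon$. Let $a_i=R\sqrt{L_i/\varepsilon}$, $T=T(a)$ and $\mathcal C=\mathcal C(a)$. Split the coordinates into three groups and give each coordinate a scale $h_i$:
$$h_i=\begin{cases}R,& i\in I_1=\{i:a_i\le1\},\\ R/\sqrt{a_i},& i\in I_2=\{i:1<a_i\le T\},\\ R\sqrt T/a_i,& i\in I_3=\{i:a_i>T\}.\end{cases}$$
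Directions are drawn from $\mathcal D=N(0,\operatorname{diag}(h_i^2))$, and we set $\|g\|_{\mathcal D}^2=\sum_ih_i^2g_i^2$. By construction,
$$\sum_iL_ih_i^2\le\varepsilon\mathcal C,\qquad |I_3|\le\sum_{i\in I_3}\ln\frac{ea_i}T\le T,\qquad h_1=\min_ih_i.\tag{4}$$
The remaining parameters, whose constants are not optimized, are
$$\eta=10^{-4},\qquad b=\frac{30}\eta,\qquad\tau=\frac1{64b^2\mathcal C},\qquad p=\frac{\tau T}{200},\qquad m=\Big\lceil\frac{\mathcal C}T\Big\rceil\ge T.$$

> **Algorithm 1: `CMTP`$(x^0,c,R,\varepsilon)$**
>
> Start from the density $\pi^0=N(c,\frac{R^2}TI)$. For $k=0,1,\dots$:
>
> 1. Let $z^k$ be the mean of $\pi^k$, and let $y^k=(x^k+\tau z^k)/(1+\tau)$.
> 2. Draw $s^k\sim\mathcal D$. Using three comparisons, let $x^{k+1}$ be the best of $x^k$, $y^k$ and $y^k\pm b\tau s^k$.
> 3. With probability $p$, compute $\hat q=\mathtt{Cut}(y^k,z^k)$ and set
> $$\pi^{k+1}(w)\propto\pi^k(w)\exp\big(-[1+\eta\langle\hat q,w-z^k\rangle]_+\big).$$
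> Otherwise set $\pi^{k+1}=\pi^k$.
>
> Halt, even inside `Cut`, when the number of comparisons is about to exceed $10^{20}\mathcal C$. Return the latest $x$.

> **Algorithm 2: `Cut`$(y,z)$**
>
> Let $\zeta=\varepsilon h_1/\big(2\cdot10^5\,mT(R+\|y-c\|)\big)$. Define $\mathtt{Sign}(v)=1$ if $f(y+tv)\ge f(y)$ for $t=2\zeta/(\bar L(R^2+\|v\|^2))$, and $\mathtt{Sign}(v)=-1$ otherwise.
>
> 1. Draw $s_1,s_2,s_3\sim\mathcal D$. Let $\bar v=\frac12\sum_v\mathtt{Sign}(v)\,v$, summed over the six vectors $v=(z-y)/b\pm s_j$.
> 2. Define $\mathtt{Round}(v)$ as follows. Draw a fresh $U$ uniformly from $[0,1]$. Search for the largest integer $j$ with $\mathtt{Sign}(v+(U-j)\bar v)=1$: test $0$, then $1,2,4,\dots$ or $-1,-2,-4,\dots$ until the sign changes, and then bisect. Return the integer found.
> 3. For $i\in I_3$, set $\hat q_i=\mathtt{Round}(Re_i)/R$.
> 4. Draw $\xi^1,\dots,\xi^m\sim\mathcal D$ and set their coordinates outside $I_2$ to zero. Compute $\rho_j=\mathtt{Round}(\xi^j)$. For $i\in I_2$, set $\hat q_i=\frac1{mh_i^2}\sum_j\rho_j\xi_i^j$.
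> 5. For $i\in I_1$, set $\hat q_i=0$. Return $\hat q$.

`Cut` estimates the normalized gradient $\nabla f(y)/\langle\nabla f(y),\bar v\rangle$. It measures the coordinates in $I_3$ individually, sketches those in $I_2$, and ignores those in $I_1$.

The analysis rests on a dichotomy. Either step 2 has a constant chance of decreasing $f$ noticeably, or the gradient at $y^k$ separates $z^k$ from the solution by a wide margin. In the second case a rough estimate already moves $\pi^k$ towards the solution. Comparisons do not tell us which case holds, so the cuts are soft and a badly timed one does bounded harm. A run needs $O(\mathcal C)$ cheap iterations and $O(T)$ cuts, each of expected cost $O(\mathcal C/T)$.

Several ingredients appear in earlier work:

- The coupling and selection in steps 1–2 are those of `FOCUS` (Lobanov, 2026), which also lets $z-y$ enter the normalization of the gradient.
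- Zhang & Li (2024) find ratios of directional derivatives by bisection.
- Cutting through a centroid goes back to Levin (1965) and Newman (1965). Paes Leme et al. (2022) use soft density updates for robustness.
- Relative entropy to a Gaussian comparator is a standard tool of online learning (Kakade & Ng, 2004).
- The coin flip in place of an inner loop follows Kovalev et al. (2020).

What is new is a single momentum sequence that acts as a cutting-plane method on $I_3$ and as an accelerated stochastic method on $I_2$, with one potential controlling both. The following lemma is the basis of all our upper bounds. Proofs are in the appendix.

**Lemma 3.1.** Let Assumption 2.1 hold and fix $u\in B(c,R)$. Algorithm 1 makes $O(\mathcal C(a))$ comparisons, and its output $x^+$ satisfies $f(x^+)\le f(x^0)$. With probability at least $49/50$,
$$f(x^+)-f(u)\le\max\Big\{\varepsilon,\ \frac{f(x^0)-f(u)}8\Big\}.\tag{5}$$

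### 3.1 Convex Case

Here the center and radius stay fixed while the accuracy is tightened.

**Theorem 3.1 (Decreasing accuracies).** Let Assumption 2.1 hold and let $\|x^0-x^*\|\le R$. Put $a_i=R\sqrt{L_i/\varepsilon}$, $\ell=\ln(e+\sum_ia_i^2)$ and $J=\lceil\log_6(1+\sum_ia_i^2)\rceil$. Starting from $x=x^0$, perform
$$x\leftarrow\mathtt{CMTP}(x,x^0,R,4^{j-1}\varepsilon)\qquad\text{for }j=J,J-1,\dots,0.$$
Then $\mathbf E f(x)-f(x^*)\le\varepsilon$. For every $n\in\{0,\dots,d\}$, the number of comparisons is
$$O\Big(1+n^2\ell^3+\sum_{i>n}\min\{a_i,a_i^2\}\Big).\tag{6}$$
In particular, it is $O\big(1+\ell^3\sum_i\min\{i,a_i,a_i^2\}\big)$.

The index $n$ is not an input, so the method attains the best value of (6) automatically.

### 3.2 Strongly Convex Case

**Assumption 3.1.** The function $f-\frac\mu2\|\cdot\|^2$ is convex for a known $\mu>0$.

Comparisons do not reveal the current gap, so the radius is adjusted according to the distance moved. The rule below is a variant of the doubling and halving rule of Lobanov (2026).

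**Theorem 3.2 (Adaptive radii).** Let Assumptions 2.1 and 3.1 hold. Starting from $x_0=x^0$ and any $R_0>0$, define
$$x_{j+1}=\mathtt{CMTP}(x_j,x_j,R_j,2^{-10}\mu R_j^2),\qquad R_{j+1}=\begin{cases}8\|x_{j+1}-x_j\|,&\text{if }\|x_{j+1}-x_j\|\ge R_j/2,\\ R_j/2,&\text{otherwise.}\end{cases}$$
Let $r_0>0$ be an upper bound on $f(x^0)-f(x^*)$, and put $\theta=R_0\sqrt{\mu/r_0}$. Then
$$\mathbf E f(x_j)-f(x^*)\le2^{11}(\theta+\theta^{-3})(3/4)^j\,r_0.\tag{7}$$
If $\theta=1$ and $\varepsilon\le r_0$, then for every $n\in\{0,\dots,d\}$ the expected error is at most $\varepsilon$ after
$$O\Big(\Big(n^2\ln^2(e\kappa_1)+\sum_{i>n}\sqrt{\kappa_i}\Big)\ln\frac{2r_0}\varepsilon\Big)\tag{8}$$
comparisons. In particular, $O\big(\ln^2(e\kappa_1)\ln\frac{2r_0}\varepsilon\cdot\sum_i\min\{i,\sqrt{\kappa_i}\}\big)$ comparisons suffice.

By (7), a different initial radius only adds $O(|\ln\theta|)$ to the last logarithm in (8).

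## 4 Lower Bounds

In this section a method may be randomized and may query exact values anywhere. It *solves* a class with $N$ queries if, on every member, it uses at most $N$ values and has error at most $\varepsilon$ with probability at least $2/3$. A comparison costs two values. By Markov's inequality, Theorems 3.1 and 3.2 applied with $\varepsilon/3$ give methods of this kind.

**Theorem 4.1.** Fix $L_1\ge\dots\ge L_d>0$ and $R,\varepsilon>0$. Let $\mathcal F$ be the class of functions that satisfy Assumption 2.1 and have a minimizer in $B(0,R)$.

1. If a method solves $\mathcal F$ with $N$ queries, then
$$N+\ln(ed)=\Omega\Big(\frac1{\ln(ed)}\sum_i\min\{i,a_i,a_i^2\}\Big).$$
2. Let $0<\mu\le L_d$ and $\varepsilon\le\mu R^2/32$. If a method solves the $\mu$-strongly convex members of $\mathcal F$ with $N$ queries, then
$$N\ge\frac1{4096\ln(ed)}\sum_i\min\{i,\sqrt{\kappa_i}\}.$$

**Corollary 4.1 (Power laws).** Let $L_i=Li^{-2\beta}$ with $\beta>1$, and suppose $6\le(LR^2/\varepsilon)^{1/(2+2\beta)}\le d$. The complexity of $\mathcal F$, with either comparisons or exact values, is
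$$\Theta_\beta\big((LR^2/\varepsilon)^{1/(1+\beta)}\big).$$

## 5 Conclusion

Up to logarithms, the $i$-th largest smoothness constant contributes $\min\{i,a_i,a_i^2\}$ queries to the complexity of derivative-free convex minimization. The three terms correspond to cutting planes, momentum and plain random search, and one comparison-based method attains all three together.

The result concerns query complexity. The constants are very large, the $L_i$ must be known, and $z^k$ is the mean of an explicit log-concave density whose computation is not charged. We make no claim about non-convex objectives.

# Supplementary Material

## A Preliminaries

This section proves Lemma 3.1. Assumption 2.1 holds throughout. External results are stated in Appendix F.

**Lemma A.1.** For all $x$ and $v$,
$$0\le f(x+v)-f(x)-\langle\nabla f(x),v\rangle\le\tfrac{\bar L}2\|v\|^2.\tag{9}$$
For $s\sim\mathcal D$ and $\gamma\in\mathbb R$, we have $\mathbf Ef(x+\gamma s)\le f(x)+\gamma^2\varepsilon\mathcal C/2$.

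*Proof.* The left inequality is convexity. For the right one, write $x+v=\sum_i\omega_i(x+v_ie_i/\omega_i)$ with $\omega_i=L_i/\bar L$, and apply convexity and then (2).

For the last claim, add the independent centered coordinates of $\gamma s$ one at a time. By (2), the $i$-th raises the expectation by at most $\gamma^2L_ih_i^2/2$. All expectations are finite by (9), and (4) bounds the sum. ∎

Fix $u\in B(c,R)$ and let $\bar\varepsilon$ be the right-hand side of (5). Define
$$\sigma=R/\sqrt T,\qquad\sigma_i=\min\{\sigma,h_i\},\qquad Q=N(u,\operatorname{diag}(\sigma_i^2)),\qquad\Phi_k=\mathrm{KL}(Q\,\|\,\pi^k).$$

**Lemma A.2.**

1. $\Phi_0\le3T/2$.
2. $\|z^k-u\|^2\le2R^2\Phi_k/T$.
3. If iteration $k$ makes a cut $\hat q$, then $\Phi_{k+1}-\Phi_k\le\mathbf E_{w\sim Q}[1+\eta\langle\hat q,w-z^k\rangle]_+-\frac14$.

*Proof.* (1) We have $\sigma_i=\sigma$ outside $I_3$, and $\sigma/\sigma_i=a_i/T$ on $I_3$. The formula for the relative entropy of Gaussians and (4) give
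$$\Phi_0=\frac{\|u-c\|^2}{2\sigma^2}+\sum_i\Big(\ln\frac\sigma{\sigma_i}+\frac{\sigma_i^2}{2\sigma^2}-\frac12\Big)\le\frac T2+T.$$

(2) Each $\pi^k$, and each exponential tilt of it, equals $\pi^0$ times a log-concave function. By Lemma F.2, the function $t\mapsto\ln\mathbf E_{\pi^k}e^{t\langle v,w-z^k\rangle}$ has second derivative at most $\sigma^2\|v\|^2$. Its value and derivative vanish at $0$, so its value at $1$ is at most $\sigma^2\|v\|^2/2$. Jensen's inequality gives $\mathbf E_QX\le\Phi_k+\ln\mathbf E_{\pi^k}e^X$ for $X=\langle v,w-z^k\rangle$. Hence
$$\langle v,u-z^k\rangle\le\Phi_k+\sigma^2\|v\|^2/2.$$
Take $v=(u-z^k)/\sigma^2$.

(3) Let $\psi(w)=[1+\eta\langle\hat q,w-z^k\rangle]_+$. Then $\Phi_{k+1}-\Phi_k=\mathbf E_Q\psi+\ln\mathbf E_{\pi^k}e^{-\psi}$. We have $\psi\ge0$ everywhere, and $\psi\ge1$ on a half-space containing $z^k$. By Lemma F.1,
$$\mathbf E_{\pi^k}e^{-\psi}\le1-e^{-1}(1-e^{-1})<e^{-1/4}.\qquad∎$$

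We first analyze an *ideal* version of the method. It has no budget, and $\mathtt{Sign}(v)$ returns $1$ exactly when $\langle\nabla f(y),v\rangle\ge0$. Each such test still counts as one comparison. For a call $\mathtt{Cut}(y,z)$, write
$$g=\nabla f(y),\quad G=\|g\|_{\mathcal D},\quad\alpha=\langle g,z-y\rangle,\quad\lambda=\langle g,\bar v\rangle,\quad q=g/\lambda.$$

**Lemma A.3.** Suppose $f(y)>f(u)+\varepsilon$. The ideal call $\mathtt{Cut}(y,z)$ has the following properties.

1. Almost surely $\lambda>0$ and $\lambda\ge3|\alpha|/b$. Moreover, $\mathbf E\lambda\le3|\alpha|/b+3G$ and $\mathbf E\|q\|_{\mathcal D}^2\le1$.
2. For an independent $w\sim Q$ and $\delta=\|z-u\|^2/R^2$,
$$\mathbf E\big(\langle\hat q,w-z\rangle-\langle q,u-z\rangle\big)^2\le5(1+\delta).$$
3. The expected number of tests is at most $18m$.
4. With probability at least $1-4\cdot10^{-5}/T$, the actual `Sign` agrees with the ideal one on every vector tested.

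*Proof.* By convexity, $\varepsilon<\langle g,y-u\rangle\le\|g\|(R+\|y-c\|)$. Since $G\ge h_1\|g\|$, we get $G>0$ and
$$\zeta/G\le1/(2\cdot10^5\,mT).\tag{10}$$

(1) The identity $|A+B|+|A-B|=2\max\{|A|,|B|\}$ gives
$$\lambda=\sum_{j=1}^3\max\{|\alpha|/b,\ |\langle g,s_j\rangle|\}.$$
The variables $\langle g,s_j\rangle/G$ are independent standard Gaussians, which yields the first three claims. Also, $\lambda^2/G^2$ is at least the sum of their squares. Therefore $\mathbf E\|q\|^2_{\mathcal D}=\mathbf E[G^2/\lambda^2]\le\mathbf E[1/\chi_3^2]=1$.

(2) Condition on $\bar v$, so that $q$ is fixed. The ideal $\mathtt{Round}(v)$ equals $\lfloor\langle q,v\rangle+U\rfloor$. It has mean $\langle q,v\rangle$ and variance at most $1/4$. Thus $\bar q=\mathbf E\hat q$ equals $q$ on $I_2\cup I_3$ and vanishes on $I_1$. The error in question is the sum of
$$X_1=\langle\hat q-\bar q,w-z\rangle,\qquad X_2=\langle\bar q,w-u\rangle,\qquad X_3=\langle\bar q-q,u-z\rangle.$$
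Here $X_1$ is centered given $w$, $X_2$ is a centered function of $w$, and $X_3$ is constant. Their second moments therefore add. Since $\sigma_i\le h_i$, we have $\mathbf EX_2^2\le\|q\|^2_{\mathcal D}$. Since $h_i=R$ on $I_1$, we have $X_3^2\le\delta\|q\|^2_{\mathcal D}$.

To bound $X_1$, fix a vector $v$ and let $Y=\sum_{i\in I_2}v_i\xi_i^1/h_i^2$. Then $\mathbf EY^2=\sum_{I_2}a_iv_i^2/R^2$. Cauchy–Schwarz and the Gaussian fourth moment give
$$\mathbf E[\rho_1^2Y^2]\le\mathbf E\big[(\langle q,\xi^1\rangle^2+\tfrac14)Y^2\big]\le(3\|q\|_{\mathcal D}^2+\tfrac14)\mathbf EY^2.$$
By independence of the calls to `Round`,
$$\operatorname{Var}\langle\hat q,v\rangle\le\frac14\sum_{I_3}\frac{v_i^2}{R^2}+\Big(3\|q\|_{\mathcal D}^2+\frac14\Big)\frac1m\sum_{I_2}\frac{a_iv_i^2}{R^2}.$$
Now take $v=w-z$, for which $\mathbf Ev_i^2\le(u_i-z_i)^2+R^2/T$. Using $|I_3|\le T$, $a_i\le T\le m$ on $I_2$, and $\sum_{I_2}a_i\le\mathcal C\le mT$, we obtain
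$$\sum_{I_3}\frac{\mathbf Ev_i^2}{R^2}\le1+\delta,\qquad\frac1m\sum_{I_2}\frac{a_i\mathbf Ev_i^2}{R^2}\le1+\delta.$$
The three second moments thus sum to at most $(4\|q\|_{\mathcal D}^2+\frac12)(1+\delta)$. Average over $\bar v$ and use part 1.

(3) Doubling and bisection in $\mathtt{Round}(v)$ take at most $3+3\ln(1+|\langle q,v\rangle|)$ tests. For $i\in I_3$ we have $R=(a_i/T)\sqrt T h_i$ and $a_i/T>1$, so
$$1+\ln(1+R|q_i|)\le\ln(ea_i/T)+\sqrt T\,h_i|q_i|.$$
By (4) and Cauchy–Schwarz, step 3 of `Cut` takes at most $3T(1+\|q\|_{\mathcal D})$ tests. Given $q$, step 4 takes at most $3m(1+\|q\|_{\mathcal D})$ tests in expectation. Since $\mathbf E\|q\|_{\mathcal D}\le1$, the expected total is at most $6+6T+6m\le18m$.

(4) By (9) and the choice of $t$,
$$\langle g,v\rangle\le\frac{f(y+tv)-f(y)}t\le\langle g,v\rangle+\zeta.$$
So the two versions of $\mathtt{Sign}(v)$ can differ only if $\langle g,v\rangle\in[-\zeta,0)$. In each of the first six tests, $\langle g,v\rangle$ is Gaussian with variance $G^2$, and this event has probability at most $\zeta/G$.

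Within $\mathtt{Round}(v)$, a disagreement requires $\langle q,v\rangle+U\in\mathbb Z+[-\zeta/\lambda,0)$. Given $v$ and $\bar v$, this has probability at most $\zeta/\lambda$. Part 1 gives $\mathbf E[1/\lambda]\le1/G$. The total probability is therefore at most $(6+T+m)\zeta/G\le8m\zeta/G$, and (10) finishes the proof. ∎

For the ideal method, define
$$\Psi_k=\Phi_k+\frac T{\bar\varepsilon}[f(x^k)-f(u)]_+ .$$
Let $\nu$ be the first $k$ at which
$$\min\{f(x^k),f(y^k)\}\le f(u)+\bar\varepsilon\qquad\text{or}\qquad\Psi_k\ge2000T.$$
Write $\mathbf E_k$ for expectation given the history before iteration $k$. That history determines $x^k$, $\pi^k$, $z^k$ and $y^k$.

**Lemma A.4.** On the event $k<\nu$, we have $\mathbf E_k\Psi_{k+1}\le\Psi_k-p/8$.

*Proof.* Drop the index $k$ from the points and put $M=\langle g,z-u\rangle$. By convexity,
$$M=\alpha+\langle g,y-u\rangle\ge\alpha+\bar\varepsilon.\tag{11}$$
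Lemma A.2(2) gives $\delta\le4000$. Hence $\eta$ times the mean absolute error in Lemma A.3(2) is at most $\eta\sqrt{5\cdot4001}<1/20$. Since $\langle q,u-z\rangle=-M/\lambda$, Lemma A.2(3) yields
$$\mathbf E_k\Phi_{k+1}-\Phi_k\le p\Big(\mathbf E_k\Big[1-\frac{\eta M}\lambda\Big]_+-\frac15\Big).\tag{12}$$

*Case 1: $bG-\alpha\le\bar\varepsilon/2$.* By (11), $M\ge bG+\bar\varepsilon/2$. Also $-\bar\varepsilon/2\le\alpha\le M$, so $|\alpha|\le M$. Lemma A.3(1) then gives $\mathbf E_k\lambda\le6M/b$. Using $[1-1/t]_+\le t/4$ for $t>0$, we get
$$\mathbf E_k\Big[1-\frac{\eta M}\lambda\Big]_+\le\frac{\mathbf E_k\lambda}{4\eta M}\le\frac6{4\eta b}=\frac1{20}.$$
So (12) is at most $-3p/20$. The second term of $\Psi$ never increases, and the claim follows.

*Case 2: $bG-\alpha>\bar\varepsilon/2$.* By (11) and Lemma A.3(1), $M\ge-|\alpha|\ge-b\lambda/3$. Thus $[1-\eta M/\lambda]_+\le11$, and (12) is at most $11p$. We show that step 2 compensates for this.

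Let $D=f(y+b\tau s)+f(y-b\tau s)-2f(y)$. It is the sum of the two nonnegative remainders in (9) for $v=\pm b\tau s$, so
$$\min_\pm f(y\pm b\tau s)\le f(y)-b\tau|\langle g,s\rangle|+D.$$
Since $y-x=\tau(z-y)$, convexity gives $f(y)\le f(x)+\tau\alpha$. Therefore
$$f(x^k)-f(x^{k+1})\ge\tau\big(b|\langle g,s\rangle|-\alpha\big)-D.$$
Lemma A.1 gives $\mathbf E_kD\le b^2\tau^2\varepsilon\mathcal C\le\tau\bar\varepsilon/64$. By Markov's inequality, $D>\tau\bar\varepsilon/4$ has probability at most $1/16$. The event $|\langle g,s\rangle|\ge G$ has probability greater than $0.317$. So, with probability at least $1/4$, the value of $f$ falls by at least $\tau\bar\varepsilon/4$.

Because $f(x^k)-f(u)>\bar\varepsilon$, the positive part $[f(x^k)-f(u)]_+$ then also falls by at least $\tau\bar\varepsilon/4$. The second term of $\Psi$ thus decreases in expectation by at least $T\tau/16=12.5p$. In total, $\mathbf E_k\Psi_{k+1}-\Psi_k\le-1.5p$. ∎

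**Proof of Lemma 3.1.** The query bound and monotonicity hold by construction.

For the ideal method, $\Psi_0\le\frac32T+8T\le10T$. By Lemma A.4, the process $\Psi_{k\wedge\nu}+\frac p8(k\wedge\nu)$ is a nonnegative supermartingale. Monotone convergence and Fatou's lemma give
$$\mathbf E\nu\le80T/p,\qquad\mathbf E\Psi_\nu\le10T.$$
Consider three bad events.

- *The potential reaches $\Psi_\nu\ge2000T$.* By Markov's inequality, this has probability at most $1/200$.
- *More than $10^{20}\mathcal C$ comparisons are needed to produce $x^{\nu+1}$.* By Lemma A.3(3), the expected number needed is at most
$$3+(3+18mp)\mathbf E\nu\le3+240T/p+1440\,mT\le3\cdot10^{17}\mathcal C.$$
Here we used $T/p=12800\,b^2\mathcal C$ and $mT\le2\mathcal C$. So this event has probability at most $1/200$.
- *The actual `Sign` disagrees with the ideal one before iteration $\nu$.* By Lemma A.3(4), this has probability at most $p\,\mathbf E\nu\cdot4\cdot10^{-5}/T\le1/200$.

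Run the actual and ideal methods with the same random draws. Outside the bad events they coincide until $x^{\nu+1}$ is produced, and
$$f(x^{\nu+1})\le\min\{f(x^\nu),f(y^\nu)\}\le f(u)+\bar\varepsilon.$$
Later iterates are no worse. Hence (5) fails with probability at most $3/200<1/50$. ∎

The next lemma converts $\mathcal C(a)$ into the bounds of Table 1.

**Lemma A.5.** Let $\Lambda=\ln(e\max\{1,a_1\})$ and $S_n(a)=\sum_{i>n}\min\{a_i,a_i^2\}$. For every $n\in\{0,\dots,d\}$,
$$\mathcal C(a)\le6\big(1+n^2\Lambda^2+S_n(a)\big).$$

*Proof.* Suppose $t=T(a)-1\ge1$. Then $t$ violates the condition in (3). Since $\ln(ex)\le x$, and since $a_i>t$ implies $a_i=\min\{a_i,a_i^2\}$,
$$t<\sum_{i:\,a_i>t}\ln\frac{ea_i}t\le n\Lambda+\frac{S_n}t.$$
It follows that $T\le1+n\Lambda+\sqrt{S_n}$, which also holds if $T=1$. Insert this in
$$\mathcal C\le T^2+nT+S_n\le\tfrac32T^2+\tfrac12n^2+S_n.\qquad∎$$

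## B Convex Case

**Proof of Theorem 3.1.** Let $A=\sum_ia_i^2=\bar LR^2/\varepsilon$. By (9), the initial gap is at most $A\varepsilon/2$.

Apply Lemma 3.1 with $u=x^*$. A run with accuracy $\varepsilon'$ and incoming gap $\Delta$ has expected outgoing gap at most
$$\varepsilon'+\Delta/8+\Delta/50\le\varepsilon'+\Delta/6.$$
The final expected gap is therefore at most
$$\sum_{j=0}^J6^{-j}4^{j-1}\varepsilon+6^{-J-1}\frac{A\varepsilon}2\le\frac{3\varepsilon}4+\frac\varepsilon{12}\le\varepsilon.$$

Run $j$ has profile $2^{1-j}a$, so the total cost is
$$O\Big(\sum_{j=0}^J\mathcal C(2^{1-j}a)\Big).\tag{13}$$
We have $J+1=O(\ell)$, each run has $\Lambda=O(\ell)$, and $\sum_jS_n(2^{1-j}a)\le6S_n(a)$. By Lemma A.5, (13) is $O(\ell+n^2\ell^3+S_n(a))$.

For $n\ge1$ the term $\ell$ is absorbed by $n^2\ell^3$. For $n=0$ we have $A\le S_0+S_0^2$, so $\ell=O(1+S_0)$. This proves (6).

Finally, let $n$ be the largest index with $a_n\ge n$, or $0$ if there is none. Then
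$$\sum_i\min\{i,a_i,a_i^2\}=\frac{n(n+1)}2+S_n(a),\tag{14}$$
which gives the last claim. ∎

## C Strongly Convex Case

**Proof of Theorem 3.2.** Let $\Delta_\rho(x)=f(x)-\min_{B(x,\rho)}f$. By convexity, $\Delta_\rho(x)/\rho$ is nonincreasing in $\rho$. To a state $(x,R)$ attach
$$s=\frac{\Delta_R(x)}R,\qquad W=\frac{s^2}{\mu R},\qquad V=W+2^{-15}\mu R.$$
Mark the next state by $+$, and put $D=\|x^+-x\|$. We show that $\mathbf E[V^+\mid x,R]\le\frac34V$.

*Suppose $D\ge R/2$.* Then $R^+=8D\ge4R$ and $B(x^+,8D)\subseteq B(x,9D)$. Since $f(x^+)\le f(x)$,
$$\Delta_{8D}(x^+)\le\Delta_{9D}(x)\le9Ds.$$
Thus $s^+\le9s/8$ and $W^+\le\frac{81}{256}W$.

Next, let $t=R/(4D)\le1/2$. The point $x+t(x^+-x)$ lies in $B(x,R)$. By strong convexity, its value is at most
$$f(x)-\tfrac\mu2t(1-t)D^2\le f(x)-\mu RD/16.$$
Hence $s\ge\mu D/16$, and so $W\ge\mu D^2/(256R)\ge\mu D/512$. This gives $2^{-15}\mu R^+\le W/8$. Altogether,
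$$V^+\le0.45\,W.\tag{15}$$

*Suppose $D<R/2$.* Let $u$ minimize $f$ on $B(x,R)$, and put $H=[f(x^+)-f(u)]_+$. Since $B(x^+,R/2)\subseteq B(x,R)$, we have $s^+\le2H/R$. Therefore
$$V^+\le\frac{8H^2}{\mu R^3}+2^{-16}\mu R.\tag{16}$$

On every outcome $H\le sR$, and $V^+$ is at most the sum of the right-hand sides of (15) and (16). Lemma 3.1 gives
$$\mathbf E[H^2\mid x,R]\le2^{-20}\mu^2R^4+\big(\tfrac1{64}+\tfrac1{50}\big)s^2R^2.$$
Consequently,
$$\mathbf E[V^+\mid x,R]\le(0.45+0.285)W+(2^{-17}+2^{-16})\mu R\le\tfrac34V.$$

It remains to relate $V$ to the gap $\Delta=f(x)-f(x^*)$. If $\|x-x^*\|\le R$, then $\Delta=sR$. Otherwise $\Delta\le s\|x-x^*\|\le s\sqrt{2\Delta/\mu}$, so $\Delta\le2s^2/\mu$. We have $\mu R\le2^{15}V$, and the AM–GM inequality gives $s\le2^7V$. In both cases $\sqrt{\mu\Delta}\le2^{11}V$.

Initially $s\le r_0/R_0$, so $V_0\le(\theta^{-3}+\theta)\sqrt{\mu r_0}$. The gap never exceeds $r_0$, hence
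$$\mathbf Ef(x_j)-f(x^*)\le\sqrt{r_0}\;\mathbf E\sqrt{f(x_j)-f(x^*)}\le2^{11}\sqrt{r_0/\mu}\,(3/4)^jV_0.$$
This proves (7).

Every run has the same profile $a_i=32\sqrt{\kappa_i}$, and $\kappa_i\ge1$. So (8) follows from Lemma A.5. The last claim follows from (14) applied to the vector $(\sqrt{\kappa_i})$. ∎

## D Lower Bounds

**Proof of Theorem 4.1.** For nonnegative numbers $t_1,\dots,t_d$,
$$\sum_nt_n\le\ln(ed)\max_nnt_n.\tag{17}$$

*Part 1.* By (17), it suffices to show $N+\ln(ed)=\Omega(n\min\{n,a_n,a_n^2\})$ for each $n$. We use functions of the first $n$ coordinates only.

Suppose $a_n^2\ge32$. Every convex $L_n$-smooth function on $\mathbb R^n$ with a minimizer in $B(0,R)$ gives a member of $\mathcal F$. Lemma F.3 yields
$$N\ge n\min\{n,a_n\}/4096.\tag{18}$$

Suppose instead that $a_n^2<32$. Rescale so that $R=\varepsilon=1$ and $L_n=a_n^2$. Put
$$\omega=\min\{a_n^2,1\}\ge a_n^2/32,\qquad K=2\ln(40n).$$
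If $n\omega<80K$, then $na_n^2=O(\ln(ed))$ and we are done. So assume $n\omega\ge80K$, which implies $n\ge80$. Draw $\xi\sim N(0,I_n)$ and let
$$f_\xi(x)=\frac\omega{4K}\Big(\langle\xi,x\rangle-\frac{\sqrt n}2\Big)^2+\frac\omega4\|x\|^2,\qquad x\in\mathbb R^n.$$
The Gaussian tail bound gives $\mathbf P(\max_i\xi_i^2>K)\le1/20$. Chebyshev's inequality gives $\mathbf P(\|\xi\|^2<n/4)\le32/(9n)\le1/20$.

Outside these two events, the coordinate constants of $f_\xi$ are at most $\omega\le L_n$. Evaluating at $\sqrt n\,\xi/(2\|\xi\|^2)$ shows $\min f_\xi\le\omega/4$. So the minimizer has norm at most $1$, and $f_\xi\in\mathcal F$.

Thus, with probability at least $\frac9{10}\cdot\frac23=\frac35$, the output $\hat x$ satisfies $f_\xi(\hat x)\le5/4$. In that case
$$\|\hat x\|^2\le5/\omega,\qquad\big(\langle\xi,\hat x\rangle-\sqrt n/2\big)^2\le5K/\omega\le n/16.$$
It follows that $\langle\xi,\hat x\rangle\ge\sqrt n/4$ and $\langle\xi,\hat x/\|\hat x\|\rangle^2\ge n\omega/80$.

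On the other hand, the value at a query $x$ is determined by $\langle\xi,x\rangle$, so we may reveal this inner product instead. Treat $\hat x$ as one more query and orthonormalize the queries in order. Given the past, the component of $\xi$ orthogonal to the earlier queries is standard Gaussian on that subspace. Each new direction therefore adds $1$, in expectation, to the squared norm of the projection of $\xi$ onto the span of the queries. Hence
$$N+1\ge\frac35\cdot\frac{n\omega}{80}=\Omega(na_n^2).$$

*Part 2.* Extend an $L_n$-smooth, $\mu$-strongly convex function on $\mathbb R^n$ by adding $\frac\mu2\sum_{i>n}x_i^2$. Since $\varepsilon\le\mu R^2/32$, Lemma F.3 gives $N\ge n\min\{n,\sqrt{\kappa_n}\}/4096$ for every $n$. Apply (17). ∎

**Proof of Corollary 4.1.** Let $n=(LR^2/\varepsilon)^{1/(2+2\beta)}$, so that $a_i=n(n/i)^\beta$. Since $a_{\lfloor n\rfloor}\ge n\ge6$, (18) gives the lower bound $\lfloor n\rfloor^2/4096$.

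For the upper bound, consider this profile for an arbitrary real $n>0$, and let $t=\lceil(1+\beta)n\rceil$. Then
$$\sum_{i:\,a_i>t}\ln\frac{ea_i}t\le\sum_{i<n}\Big(1+\beta\ln\frac ni\Big)\le(1+\beta)n\le t.$$
Hence $T(a)\le t$, and
$$\mathcal C(a)\le t^2+\lceil n\rceil t+\sum_{i>\lceil n\rceil}a_i\le t^2+\lceil n\rceil t+\frac{n^2}{\beta-1}=O_\beta(1+n^2).$$
In (13), run $j$ has this profile with $n$ replaced by $2^{(1-j)/(1+\beta)}n$. Summing the geometric series gives $O_\beta(J+1+n^2)=O_\beta(n^2)$. ∎

## E Comparison of `CMTP` with `SMTP` and `SMTP_IS`

Taking $n=0$, the bound (6) is at most $O(1+R^2\sum_iL_i/\varepsilon)$, and (8) is at most $O(\sum_i\kappa_i\ln(2r_0/\varepsilon))$. Since $\|x^0-x^*\|\le\sqrt d\,R_{0,\infty}$, these imply the `SMTP_IS` row of Table 1.

For `SMTP`, Gorbunov et al. take $f$ to be $L$-smooth. They allow any direction law with $\gamma_*=\mathbf E\|s\|^2<\infty$ and $\mathbf E|\langle g,s\rangle|\ge\mu_*\|g\|_\circ$ for all $g$, for some norm $\|\cdot\|_\circ$ and some $\mu_*>0$. The level-set radius $R_\circ$ and the constant $\mu$ are measured in the dual norm $\|\cdot\|_\circ^*$.

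Let $\Sigma=\mathbf E[ss^\top]$. Then $g^\top\Sigma g\ge\mu_*^2\|g\|_\circ^2$, so $\Sigma$ is positive definite. By duality, $\|\Sigma^{-1/2}x\|\le\|x\|_\circ^*/\mu_*$. Apply `CMTP` to $f(\Sigma^{1/2}\cdot)$ in an eigenbasis of $\Sigma$. This function has:

- coordinate constants $L\lambda_i(\Sigma)$, whose sum is $L\gamma_*$;
- initial distance to a minimizer at most $R_\circ/\mu_*$;
- strong convexity constant $\mu\mu_*^2$, in the strongly convex case.

The two estimates above become
$$O\Big(1+\frac{L\gamma_*R_\circ^2}{\mu_*^2\varepsilon}\Big)\qquad\text{and}\qquad O\Big(\frac{L\gamma_*}{\mu\mu_*^2}\ln\frac{2r_0}\varepsilon\Big).$$
These are the orders in their Theorems 3.3 and 3.5, the latter of which assumes $\gamma_*=1$. They result from (6) and (8) by setting $n=0$ and replacing $\min\{a_i,a_i^2\}$ by $a_i^2$ and $\sqrt{\kappa_i}$ by $\kappa_i$.

## F Auxiliary Results

**Lemma F.1 (Grünbaum's inequality; Lovász & Vempala, 2007, Lemma 5.12).** Under a log-concave probability density on $\mathbb R^d$, every closed half-space containing the mean has probability at least $1/e$.

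**Lemma F.2 (Brascamp & Lieb, 1976).** Let $w$ have density proportional to $\exp(-\|w-c\|^2/(2\sigma^2)-V(w))$ with $V$ convex. Then $\operatorname{Var}\langle v,w\rangle\le\sigma^2\|v\|^2$ for every $v$.

**Lemma F.3 (Dorn et al., 2026, Theorem 2.1 and Corollary 2.4).** Let $n\ge1$, $L,R>0$ and $0<\varepsilon\le LR^2/32$. Consider a method whose queries and output are Borel functions of a random seed and the earlier exact values. If it solves the class of convex $L$-smooth functions on $\mathbb R^n$ with a minimizer in $B(0,R)$ using $N$ queries, then
$$N\ge\frac n{4096}\min\big\{n,\sqrt{LR^2/\varepsilon}\big\}.$$
If it solves the $\mu$-strongly convex members of this class, where $0<\mu\le L$, then
$$N\ge\frac n{4096}\min\big\{n,\sqrt{L/\mu},\sqrt{LR^2/\varepsilon}\big\}.$$

Lemma F.3 is used only for the lower bounds of Section 4.
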